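# On the stable feasibility of interval-valued bilevel optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interval-valued bilevel model of Dempe, Gadhi and Ohda, the follower has to minimize both endpoints of an interval at the same point. We ask how many follower variables a leader with $n_1$ variables can reconcile in a way that survives small errors in the endpoints. We consider data that are Lipschitz in the leader's variable and of Hölder class $C^p$, $p>1$, in the follower's. If $d\ge pn_1/(p-1)$, almost every linear perturbation removes all lower-level solutions on regular $d$-dimensional faces. If $d<pn_1/(p-1)$, we construct box-constrained problems in which such solutions survive every small perturbation in the same class. For $C^{1,1}$ dependence on the follower's variable, the largest possible $d$ is thus $2n_1-1$, whereas counting equations suggests $n_1$. We also find the sharp generic bound for the Hausdorff dimension of the corresponding set of leader's decisions, and a version of the upper bound for merely Lipschitz data.

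**Mathematics Subject Classification.** 90C31, 90C29, 49J52, 28A78.

**Keywords.** Bilevel optimization, Interval-valued optimization, Ideal solution, Generic property, Hausdorff dimension.

## 1. Introduction

In a bilevel problem, a leader makes a decision and a follower answers by solving a problem that depends on it [5]. When costs are known only through lower and upper bounds, it is natural to let the objectives take intervals as values [18]. Dempe, Gadhi and Ohda [6] combined the two ideas. Using upper convexificators, they derived Karush–Kuhn–Tucker conditions for

$$
(\mathrm{IVP}):\quad \min_{x,y}\ [F_L(x,y),\,F_U(x,y)]\quad\text{subject to}\quad G_j(x,y)\le 0,\ j\in J,\quad y\in\psi(x).
$$

Here $(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, the follower's feasible set is $\Xi(x)=\{y: g_i(x,y)\le0,\ i\in I\}$, the index sets are finite, and

$$
\psi(x)=\operatorname*{argmin}_{y\in\Xi(x)}f_L(x,y)\ \cap\ \operatorname*{argmin}_{y\in\Xi(x)}f_U(x,y)
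$$

is the set of LU-solutions of the follower, whose objective is $[f_L,f_U]$. We write $\Omega$ for the feasible set of (IVP).

An LU-solution in this sense is an ideal solution, which is much more than a nondominated one. Hence $\Omega$ can be empty even for convex quadratic data. Its nonemptiness is a hypothesis in [6, Rmk. 13]. Uderzo [15, 16] gave sufficient conditions for the existence and stability of ideal solutions of parametric vector problems. Deepan, Kumam and Chaipunya [4] proved upper semicontinuity of ideal equilibria in interval-valued games. They deduced existence for the leader, provided that some decision admits a response.

The endpoints of the follower's cost are themselves estimates. This leads to the question studied here.

> *How many follower variables can the leader reconcile, so that (IVP) stays feasible under all small errors in $f_L$ and $f_U$?*

An interior LU-solution satisfies the $2n_2$ equations $\nabla_yf_L=\nabla_yf_U=0$ in $n_1+n_2$ unknowns, which suggests the answer $n_1$. This count is right when the two gradients are Lipschitz in $(x,y)$. We show that it is wrong in the Lipschitz setting of [6], and we find what replaces it.

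Let the data be Lipschitz in $x$ and of class $C^p$ in $y$ (Definition 1), and put $q=p/(p-1)$.

- For almost every linear perturbation of the endpoints, the decisions $x$ admitting an LU-solution on a regular $d$-dimensional face, $d\ge1$, form an $\mathcal H^{n_1-d/q}$-null set if $d<qn_1$. There are no such decisions if $d\ge qn_1$ (Theorem 10).
- If $d<qn_1$, there are box-constrained problems in which such decisions exist after every small perturbation in the same class. Their dimension can be made arbitrarily close to $n_1-d/q$ (Theorem 12).
- The upper bound has a version for locally Lipschitz endpoints and constraint maps with the Aubin property. It concerns solutions at which both endpoints grow at most like a $p$-th power in $d$ directions (Theorem 7).

Generic properties are known for smooth and semialgebraic scalar programs [7, 14], and for smooth bilevel programs with a scalar follower [11, 12]. Our upper bounds have the form of Dubovitskiĭ's refinement of Sard's theorem; see [10] for its Hölder versions. Those theorems concern differentiable or Sobolev maps. They do not cover the map $(\nabla_yf_L,\nabla_yf_U)$, which here is only Hölder continuous in $x$, or does not exist at all. Hölder continuity alone cannot settle the case $d=qn_1$, because of space-filling curves. We settle it by differentiating in $x$ and, in Theorem 7, by using the objectives that lie between the two endpoints.

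We borrow the covering argument behind Eilenberg's inequality [9, 2.10.25] and the usual derivation of Hölder stability from a growth condition [2, Sect. 4.4]. The construction combines functions built on Cantor sets, as in Whitney's example [17], with the idea of overlapping coverings behind the blenders of Bonatti and Díaz [1]. We know of no earlier result on this threshold.

Section 2 collects definitions and three lemmas. Section 3 contains the main results and examples. Section 4 concludes.

## 2. Preliminaries

Throughout, $p>1$ and

$$
q=\frac p{p-1},\qquad \bar p=\min\{p,2\},\qquad s_d=\max\Big\{n_1-\frac dq,\ 0\Big\}.
$$

We write $|E|$ for Lebesgue measure and $\mathcal H^s$ for Hausdorff measure. Since $\mathcal H^0$ is the counting measure, an $\mathcal H^0$-null set is empty. The letters $C$ and $c$ denote positive constants unless stated otherwise.

For a *tilt* $(a,b)\in\mathbb R^{n_2}\times\mathbb R^{n_2}$, let

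$$
f_L^a=f_L-\langle a,y\rangle,\qquad f_U^b=f_U-\langle b,y\rangle .
$$

Let $\psi^{a,b}_{\rm loc}(x)$ be the set of common local minimizers of $f_L^a(x,\cdot)$ and $f_U^b(x,\cdot)$ on $\Xi(x)$. Our upper bounds hold for this set, which contains the LU-solutions. They do not use the inequality $f_L\le f_U$. On a compact set, that inequality can be restored by adding a constant to $f_U$, which changes no solution.

**Definition 1.** Write $p=r+\beta$ with an integer $r\ge1$ and $0<\beta\le1$. The space $\mathcal C^p$ consists of the functions $h$ on $\mathbb R^{n_1}\times\mathbb R^{n_2}$ with

$$
\|h\|_p:=\sup_y\ \operatorname{Lip}h(\cdot,y)+\sup_x\ \|h(x,\cdot)\|_{C^{r,\beta}}<\infty .
$$

We write $h\in\mathcal C^p_{\rm loc}$ if $\zeta h\in\mathcal C^p$ for every smooth compactly supported $\zeta$.

Thus $p=2$ means $C^{1,1}$ in $y$. Every $h\in\mathcal C^p$ is Lipschitz in $(x,y)$ and satisfies $|\nabla_yh|\le\|h\|_p$. Moreover, for a constant $C_0$ independent of $h$,

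$$
\begin{aligned}
|\nabla_yh(x,y')-\nabla_yh(x,y)|&\le C_0\|h\|_p\,|y'-y|^{\bar p-1},\\
|h(x,y')-h(x,y)-\langle\nabla_yh(x,y),y'-y\rangle|&\le C_0\|h\|_p\,|y'-y|^{\bar p}.
\end{aligned}\tag{1}
$$

**Definition 2.** Let $g_i\in\mathcal C^p_{\rm loc}$ for $i\in I$. A point $y\in\Xi(x)$ *lies on a regular $d$-face* if there is a set $I_0$ of $n_2-d$ active indices such that:

- the vectors $\nabla_yg_i(x,y)$, $i\in I_0$, are linearly independent;
- every $y'$ near $y$ with $g_i(x,y')=0$ for all $i\in I_0$ belongs to $\Xi(x)$.

Under the linear independence constraint qualification, $d$ is $n_2$ minus the number of active constraints. If the $g_i$ are affine in $y$, then $d$ is the dimension of the smallest face of $\Xi(x)$ containing $y$.

**Definition 3.** A point $y\in\psi^{a,b}_{\rm loc}(x)$ is *$(d,p)$-flat* if there are a coordinate projection $\pi:\mathbb R^{n_2}\to\mathbb R^d$, a constant $C$ and, for all small $z\in\mathbb R^d$, points $y_z\in\Xi(x)$ such that $\pi(y_z-y)=z$, $y_z\to y$ as $z\to0$, and

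$$
f_L^a(x,y_z)\le f_L^a(x,y)+C|z|^p,\qquad f_U^b(x,y_z)\le f_U^b(x,y)+C|z|^p .
$$

**Lemma 4.** *Let $u$ be Lipschitz on a product $X\times Y$ of closed balls, and let $\varepsilon>0$. There is a compact set $E\subset X\times Y$ with $|(X\times Y)\setminus E|<\varepsilon$ such that $\nabla_xu$ exists on $E$, its restriction to $E$ is continuous, and*

$$
u(x',y)-u(x,y)=\langle\nabla_xu(x,y),x'-x\rangle+o(|x'-x|)
$$

*uniformly for $(x,y)\in E$ and $x'\in X$.*

*Proof.* By Rademacher's theorem, $u$ is differentiable almost everywhere. Apply Lusin's theorem to $\nabla_xu$. Apply Egorov's theorem to the suprema, over $0<|x'-x|\le1/i$, of the modulus of the remainder divided by $|x'-x|$. □

**Lemma 5.** *Let $h\in\mathcal C^p$. Then*

$$
|\nabla_yh(x',y)-\nabla_yh(x,y)|\le C\|h\|_p\,|x'-x|^{1/q}. \tag{2}
$$

*For almost every $(x,y)$, the left-hand side is $o(|x'-x|^{1/q})$ as $x'\to x$.*

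*Proof.* Put $\delta=|x'-x|$ and $D=h(x',\cdot)-h(x,\cdot)$. On the ball $B$ with center $y$ and radius $\rho$, the function $D$ is within $C\|h\|_p\rho^p$ of its Taylor polynomial of degree $r$. All norms on the space of such polynomials are equivalent. Hence, for every real number $m$,

$$
|\nabla D(y)|\le \frac{C}{\rho\,|B|}\int_B|D-m|+C\|h\|_p\,\rho^{p-1}. \tag{3}
$$

Taking $m=0$ and $\rho=\delta^{1/p}$ gives (2).

Now let $E$ be given by Lemma 4 for $h$ on a large product of balls. Let $(x,y)\in E$ be such that $y$ is a density point of the section $E_x=\{y':(x,y')\in E\}$. Fix $\theta>0$ and take

$$
\rho=\theta\delta^{1/p},\qquad m=\langle\nabla_xh(x,y),x'-x\rangle .
$$

Then $|D-m|=o(\delta)$ uniformly on $B\cap E_x$, and $|D-m|\le2\|h\|_p\delta$ on the rest of $B$. So the average of $|D-m|$ over $B$ is $o(\delta)$, and (3) gives

$$
\limsup_{x'\to x}\ \delta^{-1/q}|\nabla D(y)|\le C\|h\|_p\,\theta^{p-1}.
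$$

Let $\theta\to0$. The set where the second assertion fails is Borel, and its intersection with $E$ has null sections. It is therefore null, by Fubini's theorem and the arbitrariness of $E$. □

For $Z\subset\mathbb R^{n_1}\times\mathbb R^k$, put $Z_t=\{x:(x,t)\in Z\}$.

**Lemma 6.** *Let $s\ge0$.*

(i) *Suppose that, for every small $\varepsilon>0$, $Z$ is covered by countably many products $Q\times B$, where $Q$ is a cube of side $\delta_Q\le\varepsilon$ and $B$ is compact, with $\sum\delta_Q^s|B|\le C\varepsilon$ and $C$ independent of $\varepsilon$. Then $\mathcal H^s(Z_t)=0$ for almost every $t$.*

(ii) *If $Z$ is compact, then $\{t:\mathcal H^s(Z_t)>0\}$ is Borel.*

*Proof.* (i) For $\varepsilon=2^{-i}$, let $\Phi_i=\sum\delta_Q^s\mathbf 1_B$. The sum $\sum_i\Phi_i$ is integrable, so $\Phi_i(t)\to0$ almost everywhere. The cubes $Q$ with $t\in B$ cover $Z_t$, and the claim follows.

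(ii) If $s=0$, the set is a projection of $Z$. If $s>0$, the Hausdorff content $\mathcal H^s_\infty(Z_t)$ is upper semicontinuous in $t$, and it vanishes exactly when $\mathcal H^s(Z_t)$ does. □

## 3. Conditions for stable feasibility

We use two alternative sets of assumptions.

**Assumption 1.**

- The functions $f_L$ and $f_U$ are locally Lipschitz.
- The values of $\Xi$ are closed, and $(x,y)\mapsto\operatorname{dist}(y,\Xi(x))$ is Lipschitz near every point of the graph of $\Xi$.

The Lipschitz condition on the distance is the Aubin property [13]. It holds if $\Xi$ is constant, and also for $C^1$ constraints under the Mangasarian–Fromovitz condition in $y$.

**Assumption 2.** The functions $f_L$, $f_U$ and $g_i$, $i\in I$, belong to $\mathcal C^p_{\rm loc}$.

**Theorem 7.** *Let Assumption 1 hold and let $1\le d\le n_2$. For almost every tilt $(a,b)$, the set of $x$ for which $\psi^{a,b}_{\rm loc}(x)$ contains a $(d,p)$-flat point is $\mathcal H^{s_d}$-null. In particular, it is empty if $d\ge qn_1$.*

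*Proof.* The proof has four steps.

– *Localization.* Let $y\in\psi^{a,b}_{\rm loc}(x)$ be $(d,p)$-flat. Choose closed balls $X$ and $Y$, with rational centers and radii, that contain $x$ and $y$ in their interiors. Let $Y^+$ be the concentric triple of $Y$. If the balls are small, then $y$ minimizes both tilted endpoints on $\Xi(x)\cap Y^+$, and the three functions in Assumption 1 are Lipschitz on $X\times Y^+$.

We apply Clarke's exact penalization [3, Prop. 2.4.3]. For an integer $M$, let

$$
\varphi_0=f_L+M\operatorname{dist}(y,\Xi(x)),\qquad \varphi_1=f_U+M\operatorname{dist}(y,\Xi(x)).
$$

A point of $\Xi(x)$ nearest to a point of $Y$ lies in $Y^+$. So, for large $M$, the point $y$ minimizes both $\varphi_0(x,\cdot)-\langle a,\cdot\rangle$ and $\varphi_1(x,\cdot)-\langle b,\cdot\rangle$ on $Y$.

Fix $X,Y,M,\pi$ and an integer $j\ge1$. Let $Z$ be the set of $(x,a,b)$ with $x\in X$ and $|a|,|b|\le j$ for which some $y\in Y$ has these two properties:

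- it minimizes both tilted penalized functions on $Y$;
- for each $|z|\le1/j$ there is $y_z\in Y$ with $\pi(y_z-y)=z$ at which both functions exceed their minima by at most $j|z|^p$.

The set $Z$ is compact, and countably many such sets contain all the triples $(x,a,b)$ in question. It suffices to prove that $\mathcal H^{s_d}(Z_{(a,b)})=0$ almost everywhere.

By Lemma 6(ii) and Fubini's theorem, we may fix the components of $a$ and $b$ not selected by $\pi$, and absorb them into $\varphi_0$ and $\varphi_1$. From now on $a$ and $b$ lie in the closed ball $\mathbb B\subset\mathbb R^d$ of radius $j$, and act through $\langle a,\pi y\rangle$ and $\langle b,\pi y\rangle$.

– *Intermediate value functions.* For $\lambda\in[0,1]$, set

$$
u_\lambda(x,c)=\max_{y\in Y}\big\{\langle c,\pi y\rangle-(1-\lambda)\varphi_0(x,y)-\lambda\varphi_1(x,y)\big\},\qquad c_\lambda=(1-\lambda)a+\lambda b .
$$

These functions are Lipschitz on $X\times\mathbb B$, uniformly in $\lambda$. Let $(x,a,b)\in Z$, with associated point $y$. Then $y$ attains the maximum defining $u_\lambda(x,c_\lambda)$.

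For $c\in\mathbb B$ and $e=c-c_\lambda\ne0$, test the maximum defining $u_\lambda(x,c)$ with $y_z$, where $z=\tau|e|^{q-2}e$. We choose $\tau>0$, depending only on $j$ and $p$, so small that $|z|\le1/j$ and $\mu:=\tau-j\tau^p>0$. Since $\langle e,z\rangle-j|z|^p=\mu|e|^q$, we obtain

$$
u_\lambda(x,c)\ge u_\lambda(x,c_\lambda)+\langle c-c_\lambda,\pi y\rangle+\mu|c-c_\lambda|^q. \tag{4}
$$

– *A Hölder estimate.* Let $(x',a',b')$ be a second point of $Z$, with associated $y'$ and $c'_\lambda$. Put $t=b-a$, $t'=b'-a'$ and

$$
\Delta_\lambda=\big[u_\lambda(x',c_\lambda)-u_\lambda(x,c_\lambda)\big]+\big[u_\lambda(x,c'_\lambda)-u_\lambda(x',c'_\lambda)\big].
$$

Adding the inequalities (4) for the two points gives

$$
\Delta_\lambda\ge\langle c'_\lambda-c_\lambda,\pi(y-y')\rangle+2\mu|c'_\lambda-c_\lambda|^q .
$$

Suppose that $c_\lambda=c'_\lambda$ for some $\lambda\in\{\frac14,\frac12,\frac34\}$. Then $c'_{\lambda\pm1/4}-c_{\lambda\pm1/4}=\pm\frac14(t'-t)$. The linear terms therefore cancel in the sum, and

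$$
4^{1-q}\mu\,|t'-t|^q\le\Delta_{\lambda-1/4}+\Delta_{\lambda+1/4}\le C|x'-x|. \tag{5}
$$

– *Covering.* For a cube $Q$ and a compact set $Z'\subset Z$, let $Z'[Q]$ be the compact set of $(a,b)$ such that $(x,a,b)\in Z'$ for some $x\in Q$. Each change of variables $(a,b)\mapsto(c_\lambda,t)$ preserves measure.

Fix $\varepsilon\in(0,1)$. For $\lambda\in\{\frac14,\frac34\}$, let $E_\lambda\subset X\times\mathbb B$ be given by Lemma 4 for $u_\lambda$.

First consider the points of $Z$ with $(x,c_\lambda)\notin E_\lambda$. The set $(X\times\mathbb B)\setminus E_\lambda$ is covered by dyadic cubes $Q\times P$ of sides $\delta\le\varepsilon$ and total measure less than $2\varepsilon$. For one such cube, let $Z'$ be the part of $Z$ where $c_\lambda\in P$. By (5), the sections of $Z'[Q]$ with $c_\lambda$ fixed have diameter at most $C\delta^{1/q}$. Since $s_d+d/q\ge n_1$,

$$
\delta^{s_d}\,|Z'[Q]|\le C\delta^{s_d+d/q}|P|\le C|Q\times P| .
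$$

These points thus contribute at most $C\varepsilon$ to the sum in Lemma 6(i), with $C$ independent of $\varepsilon$.

The remaining points form the compact set $Z^0$ on which $(x,c_\lambda)\in E_\lambda$ for both $\lambda=\frac14$ and $\lambda=\frac34$. Take two points of $Z^0$ with $c_{1/2}=c'_{1/2}$. By (5), $|c'_\lambda-c_\lambda|\le C|x'-x|^{1/q}$. So Lemma 4 gives, uniformly and for both values of $\lambda$,

$$
\Delta_\lambda=\langle\nabla_xu_\lambda(x,c_\lambda)-\nabla_xu_\lambda(x',c'_\lambda),\,x'-x\rangle+o(|x'-x|)=o(|x'-x|).
$$

The first inequality in (5) now yields $|t'-t|=o(|x'-x|^{1/q})$. Hence $|Z^0[Q]|=o(\delta^{d/q})$, uniformly over cubes $Q$ of side $\delta$. Covering $X$ by $O(\delta^{-n_1})$ such cubes gives a contribution $o(1)$, which is less than $\varepsilon$ for small $\delta$. Lemma 6(i) completes the proof. □

The next example shows that the borderline case of Theorem 7 needs the flatness of both endpoints.

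**Example 8.** Let $n_1=1$, $n_2=d=p=2$ and $\Xi(x)=\mathbb R^2$, so that $d=qn_1$. Let $H:[0,1]\to[0,1]^2$ be Hilbert's curve, which is onto and satisfies $|H(x)-H(x')|\le M|x-x'|^{1/2}$. Put

$$
f_L(x,y)=|y|,\qquad f_U(x,y)=|y|^2+\max_{x'\in[0,1]}\Big\{\langle H(x'),y\rangle-\tfrac{M^2}4|x-x'|\Big\}.
$$

Both functions are locally Lipschitz. For $x\in[0,1]$, Young's inequality gives

$$
|y|^2\le f_U(x,y)-\langle H(x),y\rangle\le2|y|^2 .
$$

Let $|a|<1$ and $b\in[0,1]^2$, and choose $x$ with $H(x)=b$. Then $y=0$ is an LU-solution of the tilted problem, and $f_U^b$ grows at most quadratically there. This happens for a set of tilts with nonempty interior.

For $p>2$, smoothness does not imply flatness, so a second argument is needed.

**Proposition 9.** *Let $p\ge2$, let $h_L,h_U$ be of class $\mathcal C^p$ on $\mathbb R^{n_1}\times\mathbb R^d$ with $d\ge1$, and put $T=(\nabla_zh_L,\nabla_zh_U)$. For almost every $(a,b)\in\mathbb R^{2d}$, the set $\{x: T(x,z)=(a,b)\text{ for some }z\}$ is $\mathcal H^{s_d}$-null.*

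*Proof.* It suffices to apply Lemma 6(i) to $\{(x,T(x,z)):(x,z)\in K\}$, where $K$ is a unit lattice cube.

A *box* of generation $j\ge0$ is a product $R=Q\times P$ of dyadic cubes with sides $\delta=2^{-j}$ and $2^{-\lfloor j/q\rfloor}$. Each generation refines the previous one. The map $T$ is Lipschitz in $z$ and satisfies (2). Hence $T(R)$ has diameter at most $C\delta^{1/q}$, and

$$
\delta^{s_d}|T(R)|\le C\delta^{s_d+2d/q}\le C\delta^{n_1+d/q}\le C|R|. \tag{6}
$$

Fix $\varepsilon\in(0,1)$. Let $E_i$ be the compact set of $(x,z)\in K$ such that

$$
|T(x',z)-T(x,z)|\le\varepsilon|x'-x|^{1/q}\quad\text{whenever }|x'-x|\le1/i .
$$

These sets increase with $i$. By Lemma 5, we can choose $i$ with $|K\setminus E_i|<\varepsilon$.

– The set $K\setminus E_i$ lies in an open set of measure less than $2\varepsilon$. This open set is a union of boxes with disjoint interiors and $\delta\le\varepsilon$. By (6), they contribute at most $C\varepsilon$.

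– Cover $E_i$ by the boxes of one late generation contained in $K$. If $x_0$ is the center of $Q$, then $T(R\cap E_i)$ lies within $C\varepsilon\delta^{1/q}$ of $T(\{x_0\}\times P)$. Since $T(x_0,\cdot)$ is Lipschitz, $T(R\cap E_i)$ is covered by $C\varepsilon^{-d}$ balls of radius $C\varepsilon\delta^{1/q}$ in $\mathbb R^{2d}$. Thus $\delta^{s_d}|T(R\cap E_i)|\le C\varepsilon^d|R|$, and these boxes also contribute at most $C\varepsilon$. □

We can now give the upper bound in terms of the constraints.

**Theorem 10.** *Let Assumption 2 hold. For almost every tilt $(a,b)$ and every $d\in\{1,\dots,n_2\}$, the set*

$$
\big\{x:\ \text{some }y\in\psi^{a,b}_{\rm loc}(x)\text{ lies on a regular }d\text{-face}\big\}
$$

*is $\mathcal H^{s_d}$-null. In particular, it is empty if $d\ge qn_1$.*

*Proof.* Fix a set $I_0$ of $n_2-d$ indices and a splitting of the coordinates $y=(z,w)$ with $z\in\mathbb R^d$. Put $g=(g_i)_{i\in I_0}$, and consider the points where $g=0$ and $\nabla_wg$ is invertible. If $d=n_2$, there is no variable $w$ to eliminate.

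By (1) and (2), $\nabla_yg$ is continuous in $(x,y)$. Near each point considered, the implicit function theorem describes $\{g=0\}$ as a graph $w=\varphi(x,z)$. The function $\varphi$ is Lipschitz in $x$, because $g$ is. The formula $\nabla_z\varphi=-(\nabla_wg)^{-1}\nabla_zg$ gives, by induction, a $C^{r,\beta}$ bound in $z$ that is locally uniform in $x$.

Countably many such graphs cover all the points considered. We take each over a compact box $U$, with $\varphi$ defined on a neighborhood of $U$. They do not depend on the tilt.

Split $a=(a',a'')$ and $b=(b',b'')$ accordingly, and put

$$
h_L=f_L(x,z,\varphi(x,z))-\langle a'',\varphi(x,z)\rangle,\qquad h_U=f_U(x,z,\varphi(x,z))-\langle b'',\varphi(x,z)\rangle .
$$

After a cut-off outside a neighborhood of $U$, these functions are of class $\mathcal C^p$. Suppose that $y\in\psi^{a,b}_{\rm loc}(x)$ lies on a regular $d$-face. Then, in one of the graphs, $z$ is an unconstrained local minimizer of both $h_L(x,\cdot)-\langle a',\cdot\rangle$ and $h_U(x,\cdot)-\langle b',\cdot\rangle$.

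The triples $(x,a,b)$ admitting such a $z$ with $(x,z)\in U$ form a countable union of compact sets. To see this, bound the tilt and require minimality on the ball of radius $1/j$ about $z$. By Lemma 6(ii) and Fubini's theorem, we may therefore fix $(a'',b'')$.

– If $p\le2$, then (1) shows that $z$ is $(d,p)$-flat for the unconstrained problem with endpoints $h_L,h_U$. Theorem 7 applies.

– If $p>2$, then $(\nabla_zh_L,\nabla_zh_U)(x,z)=(a',b')$. Proposition 9 applies. □

**Remark 11.** In Examples 15 and 18 of [6], the follower's solution is a vertex of $\Xi(x)$ for every feasible $x$. Theorem 10 shows that this is typical. Since $s_d<n_1$ for $d\ge1$, after almost every tilt the decisions admitting a solution on a regular face of positive dimension form a Lebesgue null set.

We turn to the converse. Let $X=[0,1]^{n_1}$ and $Y=[-1,1]^{n_2}$.

**Theorem 12.** *Let $1\le d\le n_2$, $d<qn_1$ and $0<s<n_1-d/q$. There are $f_L,f_U\in\mathcal C^p$ and $\varepsilon>0$ such that the following hold whenever $\|\eta_L\|_p\le\varepsilon$ and $\|\eta_U\|_p\le\varepsilon$.*

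(i) *$f_L+\eta_L<f_U+\eta_U$.*

(ii) *For all $x$ in a subset of $X$ of positive $\mathcal H^s$-measure, the two perturbed endpoints have the same unique global minimizer on $Y$. It lies in the relative interior of a $d$-dimensional face of $Y$.*

(iii) *If $p\ge2$ and $d=n_2$, both perturbed endpoints are strongly convex in $y$ on $Y$.*

*Proof.* We first assume $d=n_2$. The leader's decision will be selected one digit at a time, each digit correcting the two gradients at one scale. The parameters $N$, $\kappa$ and $\varepsilon$ are chosen in this order, and constants may depend on $N$.

– *Scales and labels.* Let $N$ be a multiple of $4$, and put

$$
A_k=N^{-k},\qquad \ell_k=A_k^{\,q-1},\qquad \delta_k=A_k^{\,q}.
$$

Then $A_k=\ell_k^{\,p-1}$ and $\delta_k=A_k\ell_k$. A *label* is a triple

$$
(\theta,\sigma,\tau)\in\{0,\tfrac12\}^d\times\{0,1,2,3\}^d\times\{-2N,\dots,2N\}^d .
$$

There are $(32N+8)^d$ labels. Since $qs<qn_1-d$, we can take $N$ so large that $\ell_{k+1}\le\ell_k/10$ and

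$$
K:=\Big\lfloor\lfloor N^q/3\rfloor^{n_1}(32N+8)^{-d}\Big\rfloor\ge N^{qs}. \tag{7}
$$

Let $\mathcal Q_0=\{X\}$. In each cube of $\mathcal Q_{k-1}$, place $\lfloor N^q/3\rfloor^{n_1}$ closed cubes of side $3\delta_k$ with disjoint interiors. Their concentric cubes of side $\delta_k$ are its *children*, and all these children form $\mathcal Q_k$.

Give each child $Q$ a label $(\theta_Q,\sigma_Q,\tau_Q)$, so that every label occurs at least $K$ times among the children of each cube. For $Q\in\mathcal Q_k$, $k\ge1$, put

$$
\chi_Q(x)=\max\{0,\ 1-\operatorname{dist}(x,Q)/\delta_k\}.
$$

– *The oscillating terms.* The *core* of an interval is the concentric closed interval with $4/5$ of its length. For $Q\in\mathcal Q_k$ and $i\le d$, let $\mathcal P_{Q,i}$ consist of the closed intervals of length $\ell_k$ centered at the points of $\ell_k(\mathbb Z+\theta_{Q,i})$. If $k\ge2$, we keep only those contained in the core of an interval of $\mathcal P_{Q',i}$, where $Q'$ is the parent of $Q$.

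Fix a smooth function $\phi$ supported in $(-\frac12,\frac12)$ with $\phi(t)=t$ for $|t|\le\frac25$. Writing $t_P$ for the center of $P$, put

$$
w_{Q,i}(t)=\sum_{P\in\mathcal P_{Q,i}}\ell_k\,\phi\Big(\frac{t-t_P}{\ell_k}\Big),\qquad
W_L(x,y)=\sum_{k\ge1}A_k\sum_{Q\in\mathcal Q_k}\chi_Q(x)\sum_{i=1}^d\sigma_{Q,i}\,w_{Q,i}(y_i).
$$

Define $W_U$ in the same way, with $\tau$ in place of $\sigma$. Note that $w'_{Q,i}=1$ on the cores of the intervals of $\mathcal P_{Q,i}$. We claim that $W_L,W_U\in\mathcal C^p$.

The term of a cube $Q\in\mathcal Q_k$ is Lipschitz in $x$ with constant $CA_k\ell_k/\delta_k=C$. Its $x$-gradient vanishes almost everywhere outside $\operatorname{int}(3Q)\setminus Q$. These sets are pairwise disjoint over all cubes of all levels. Hence the partial sums are uniformly Lipschitz in $x$.

For fixed $x$, the cubes with $\chi_Q(x)\ne0$ form a nested chain, with at most one cube of each level. The $j$-th derivative in $y_i$ of the term of level $k$ is $O(\ell_k^{\,p-j})$. So the series of derivatives of order at most $r$ converge uniformly. For the Hölder constant of the $r$-th derivative there are two cases.

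- If $\beta<1$, it is bounded because $\sum_k\min\{\ell_k^{\beta},\ \ell_k^{\beta-1}|t-t'|\}\le C|t-t'|^\beta$.
- If $\beta=1$, the derivatives of order $r+1\ge2$ are uniformly bounded, and at each point at most one of them is nonzero. Indeed, each vanishes on the cores of its level, and all later terms are supported in those cores.

This proves the claim.

– *The convex term.* Let

$$
D=4\mathbb Z\cap[-N,N],\qquad S=\Big\{\sum_{k\ge1}A_kv_k:\ v_k\in D\Big\},\qquad \nu=\max\{q-2,0\}.
$$

Then $0\in S$, $(\nu+1)(\bar p-1)=1$ and $\nu+1\ge q-1$.

For every $k\in\mathbb Z$, the set $S$ lies within $\frac43A_k$ of $4A_k\mathbb Z$. An interval $\mathcal I$ with $8A_k\le|\mathcal I|<8NA_k$ therefore contains an interval of length $\frac23A_k$ at distance at least $\frac13A_k$ from $S$. Consequently,

$$
\int_{\mathcal I}\operatorname{dist}(t,S)^\nu\,dt\ge c\,|\mathcal I|^{\nu+1}
$$

for every bounded interval $\mathcal I$. The integrand is understood to be $1$ if $\nu=0$.

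For $\kappa>0$, define $\xi(\alpha)=\kappa\int_0^\alpha\operatorname{dist}(t,S)^\nu dt$. It is an increasing homeomorphism of $\mathbb R$. Its inverse $\gamma$ is Hölder continuous with exponent $\bar p-1$, and is linear if $p\ge2$. Also,

$$
|\xi(\alpha')-\xi(\alpha)|\le\kappa|\alpha'-\alpha|^{\nu+1}\qquad(\alpha\in S,\ \alpha'\in\mathbb R). \tag{8}
$$

Thus $\Gamma(y)=\sum_i\int_0^{y_i}\gamma(t)\,dt$ belongs to $\mathcal C^p_{\rm loc}$. If $y_i\in\xi(S)$, then (8) gives $|\gamma(t)-\gamma(y_i)|\ge(|t-y_i|/\kappa)^{\bar p-1}$. Integrating, we obtain

$$
\Gamma(y')-\Gamma(y)-\langle\nabla\Gamma(y),y'-y\rangle\ge\tfrac12\kappa^{1-\bar p}|y'-y|^{\bar p}\qquad\big(y\in\xi(S)^d,\ y'\in\mathbb R^d\big). \tag{9}
$$

Choose $\kappa$ so small that

$$
\kappa\big(\tfrac43\big)^{\nu+1}\le\tfrac1{20},\qquad \tfrac12\kappa^{1-\bar p}>C_0\big(\|W_L\|_p+\|W_U\|_p+1\big). \tag{10}
$$

Let $\zeta(y)$ be a smooth compactly supported function equal to $1$ near $Y$, and put

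$$
f_L=\zeta\Gamma+W_L,\qquad f_U=\zeta\Gamma+W_U+M .
$$

For a large constant $M$ and any $\varepsilon<1$, assertion (i) holds. If $p\ge2$, then $\Gamma=|y|^2/(2\kappa)$, and (iii) follows from (1) and (10).

– *Selection of the digits.* Put $e_L=-\nabla_y\eta_L$ and $e_U=-\nabla_y\eta_U$. Starting from $Q_0=X$, we shall choose a child $Q_{k+1}$ of $Q_k$ and a digit $v_{k+1}\in D^d$. Let $x^k$ be the center of $Q_k$, and let

$$
\alpha^k=\sum_{j=1}^kA_jv_j\in S^d,\qquad y^k=\xi(\alpha^k)\ \text{ componentwise.}
$$

Whatever the choices, $|x^{k+1}-x^k|\le\sqrt{n_1}\,\delta_k$ and $|\alpha^{k+1}-\alpha^k|_\infty\le A_k$. By (8) and (10),

$$
|y^{k+1}-y^k|_\infty\le\kappa A_k^{\nu+1}\le\ell_k/20. \tag{11}
$$

By (1), (2) and (11), each $e\in\{e_L,e_U\}$ satisfies

$$
|e(x^{k+1},y^{k+1})-e(x^k,y^k)|_\infty\le C\varepsilon A_k\le A_{k+1}/2, \tag{12}
$$

provided $\varepsilon<1$ is small enough, independently of $k$. We fix such an $\varepsilon$.

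Define the residuals

$$
R_L^k=e_L(x^k,y^k)-\sum_{j=1}^kA_j(v_j+\sigma_{Q_j}),\qquad R_U^k=e_U(x^k,y^k)-\sum_{j=1}^kA_j(v_j+\tau_{Q_j}).
$$

We arrange that $|R_L^k|_\infty\le A_k$ and $|R_U^k|_\infty\le A_k$. This holds for $k=0$. Assume it for $k$, and proceed as follows.

- Let $h_L$ and $h_U$ be the componentwise nearest integer vectors to $R_L^k/A_{k+1}$ and $R_U^k/A_{k+1}$. They lie in $[-N,N]^d$.
- Write $h_L=v_{k+1}+\sigma$ with $v_{k+1}\in D^d$ and $\sigma\in\{0,1,2,3\}^d$. Put $\tau=h_U-v_{k+1}$, which lies in $[-2N,2N]^d$. The point $y^{k+1}$ is now determined.
- Choose $\theta\in\{0,\frac12\}^d$ so that each $y_i^{k+1}$ is within $\ell_{k+1}/4$ of a point $t_i^{k+1}\in\ell_{k+1}(\mathbb Z+\theta_i)$.
- Let $Q_{k+1}$ be any child of $Q_k$ with label $(\theta,\sigma,\tau)$.

Rounding leaves an error of at most $A_{k+1}/2$. Together with (12), this gives the bounds for $k+1$.

– *Passage to the limit.* Let $x=\lim x^k$, $\alpha=\lim\alpha^k\in S^d$ and $y=\xi(\alpha)$. By (8) and (10), $|y|_\infty\le\frac1{20}$, so $y$ is interior to $Y$.

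For $k\ge1$, let $P_i^k$ be the interval of length $\ell_k$ centered at $t_i^k$. By (11), every point of $P_i^{k+1}$ is at distance at most

$$
\tfrac34\ell_{k+1}+\tfrac1{20}\ell_k+\tfrac14\ell_k<\tfrac25\ell_k
$$

from $t_i^k$. So $P_i^{k+1}$ lies in the core of $P_i^k$. By induction, $P_i^k\in\mathcal P_{Q_k,i}$, and $y_i$ lies in the core of every $P_i^k$.

Hence $w'_{Q_k,i}(y_i)=1$. Also $\chi_{Q_k}(x)=1$, and all other $\chi_Q$ vanish at $x$. Since $\nabla\Gamma(y)=\alpha$,

$$
\nabla_y(f_L+\eta_L)(x,y)=\alpha+\sum_{k\ge1}A_k\sigma_{Q_k}-e_L(x,y)=-\lim_k R_L^k=0 .
$$

In the same way, $\nabla_y(f_U+\eta_U)(x,y)=0$. By (1), (9) and (10), the point $y$ is the unique global minimizer on $Y$ of both perturbed endpoints.

– *Size of the set of decisions.* At each step at least $K$ children can be chosen; keep exactly $K$. The resulting points $x$ form a Cantor set, which carries a probability measure giving mass $K^{-k}$ to each retained cube of level $k$. By (7), $K^{-k}\le\delta_k^s$.

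Distinct cubes of level $k$ are at least $2\delta_k$ apart. A set of diameter $\rho\in[\delta_{k+1},\delta_k)$ therefore has mass at most $\delta_k^s\le N^{qs}\rho^s$. By the mass distribution principle [8, Ch. 4], the Cantor set has positive $\mathcal H^s$-measure. This proves (ii) for $d=n_2$.

– *The case $d<n_2$.* Carry out the construction in the first $d$ coordinates, and replace $\zeta\Gamma$ by $\zeta\cdot(\Gamma+\sum_{i>d}y_i)$, with $\zeta$ a cut-off for the full box $Y$. Since $\varepsilon<1$, both perturbed endpoints are strictly increasing on $Y$ in each $y_i$, $i>d$. Their minimizers thus satisfy $y_i=-1$ for $i>d$. The preceding argument applies to the restrictions of $\eta_L$ and $\eta_U$ to this affine subspace. □

The two bounds match.

**Corollary 13.** *Consider (IVP) with upper-level constraint $x\in X$ and with $\Xi(x)=Y$. For $1\le d\le n_2$, let $\mathcal F_d$ be the set of pairs $(f_L,f_U)\in\mathcal C^p\times\mathcal C^p$ such that $\Omega$ contains a point $(x,y)$ with $y$ in the relative interior of a $d$-dimensional face of $Y$. Then*

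$$
\mathcal F_d\ \text{ has nonempty interior}\quad\Longleftrightarrow\quad d<\frac{p}{p-1}\,n_1 .
$$

*Proof.* If $d<qn_1$, apply Theorem 12. Otherwise, take any pair and subtract $\zeta(y)\langle a,y\rangle$ and $\zeta(y)\langle b,y\rangle$, with $\zeta$ as above. These perturbations tend to zero in $\mathcal C^p$ with $(a,b)$. By Theorem 10, almost all of them give pairs outside $\mathcal F_d$. □

**Example 14.** The threshold takes the following forms.

- For $p=2$, the condition is $d\le2n_1-1$. A leader with two variables can stably reconcile a strongly convex follower with three free variables. It cannot do so for any follower with four.
- A leader with one variable can stably reconcile any number $d\ge2$ of free variables, provided $p<d/(d-1)$.
- The count $d\le n_1$ holds throughout $\mathcal C^p$ exactly when $p\ge n_1+1$.

**Remark 15.** If $\nabla_yf_L$ and $\nabla_yf_U$ are locally Lipschitz in $(x,y)$, the tilts admitting an interior solution lie in a locally Lipschitz image of $\mathbb R^{n_1+n_2}$ in $\mathbb R^{2n_2}$. This image is null if $n_2>n_1$. The gain in Example 14 therefore comes from the nonsmoothness that [6] allows.

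For $p\le2$, the solutions in Theorem 12 are $(d,p)$-flat by (1), so Theorem 7 is also sharp in that range. Finally, $\Omega$ is compact in Theorem 12. Hence (IVP) has an LU-optimal solution there whenever the leader's interval is continuous and of constant width.

## 4. Conclusion

We have determined when the follower in (IVP) can have LU-solutions that survive errors in its two endpoints. For data that are Lipschitz in $x$ and of class $C^p$ in $y$, this is possible on a regular $d$-dimensional face exactly when $d<pn_1/(p-1)$. In that range, $n_1-d(p-1)/p$ is the best generic upper bound for the dimension of the corresponding set of leader's decisions.

Two questions remain open. Our construction approaches this dimension, but we do not know whether a single problem attains it under all small perturbations. We have also perturbed only the follower's endpoints. It would be interesting to know when LU-optimal solutions of (IVP) persist if $F_L$ and $F_U$ are perturbed independently as well.
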